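# Planar measurements are optimal for noisy GHZ states of five or more qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a scheme that turns any local model for the equatorial correlators of the noisy $N$-qubit GHZ state into a local model for all projective measurements, marginals included, at the same visibility. It works for every $N\ge5$. For these states, and in contrast to the two-qubit case, nothing is gained by leaving the equator or by adding marginal terms to a Bell inequality. For large $N$ the same holds for arbitrary POVMs. The conclusion fails when the noise is mostly dephasing. As applications, we locate the projective nonlocality threshold of every GHZ state with $N\ge5$ to within $0.3\%$, and we raise the best known local visibility of the three-qubit state from $0.4688$ to $0.479$.

## 1 Introduction

Finding a Bell inequality violated by a noisy state is a separation problem in a very large space, so numerical searches restrict both the measurements and the form of the inequality. Brierley, Navascués and Vértesi [1] applied Gilbert's algorithm to two such problems and made different choices in each. For the two-qubit Werner state, they let the Bloch vectors range over the whole sphere. For the GHZ state, they placed them on the equator and discarded the marginals.

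In the first case leaving the plane is essential. Planar measurements stop at visibility $1/\sqrt2$ [2], and general ones do better [3], reaching $0.7012$ in [1]. Here we ask what is lost in the second case.

We now state the question more carefully. Consider the states

$$\rho(p,q)=(1-q)\frac{\mathbb 1}{2^N}+\frac q2\Big(|0\rangle\langle0|^{\otimes N}+|1\rangle\langle1|^{\otimes N}\Big)+\frac p2\Big(|0\rangle\langle1|^{\otimes N}+|1\rangle\langle0|^{\otimes N}\Big),$$

with $p,q\geq0$. The state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ mixed with white noise is $\rho(p,p)$. Let party $j$ measure along $(r_j\cos\phi_j,\,r_j\sin\phi_j,\,z_j)$, where $r_j^2+z_j^2=1$, and put $\Phi=\sum_j\phi_j$. The correlator of a nonempty set $T$ of parties is

$$E_T=q\,[\,|T|\text{ even}\,]\prod_{j\in T}z_j+p\,[\,|T|=N\,]\;r_1\cdots r_N\cos\Phi. \tag{1}$$

These numbers determine the distribution of the outcomes.

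**Definition.** *Planar threshold.* Let $p^{(n)}$ be the largest $p$ for which the tensor $p\cos\big(\frac\pi n\sum_jx_j\big)$, with $0\le x_j<n$, lies in the correlation polytope. Set $p^{\rm pl}_N=\inf_np^{(n)}$.

**Definition.** *Locality thresholds.* Let $p_N^{\rm proj}$ (respectively $p_N^{\rm POVM}$) be the largest $p$ for which $\rho(p,p)$ gives a local distribution under every finite choice of projective measurements (respectively POVMs).

Clearly $p_N^{\rm POVM}\le p_N^{\rm proj}\le p_N^{\rm pl}$. The best upper bounds on these thresholds all come from the planar problem [1, 4–7]. In particular, Żukowski [5] proved

$$p_N^{\rm pl}\le2(2/\pi)^N. \tag{2}$$

Designolle, Vértesi and Pokutta [7] bracketed $p^{\rm pl}_N$ numerically for $N\le10$, but their local models cover only equatorial measurements. For all projective measurements, Designolle et al. [8] obtained $p_3^{\rm proj}\ge0.4688$; general but much weaker bounds are given in [9]. For two-qubit Werner states, POVMs are now known to be no stronger than projective measurements, both for steering [10] and for nonlocality [11].

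Mixing a planar model with the separable state $\rho(0,1)$ gives $p_N^{\rm proj}\ge p_N^{\rm pl}/(1+p_N^{\rm pl})$. The difficulty is to remove this loss. An optimal planar model leaves no spare probability on the equator, yet close to the equator the marginals in (1) are of first order in each $z_j$. We prove the following.

1. **For every $N\ge5$, $p_N^{\rm proj}=p_N^{\rm pl}$.** More generally, suppose that $N\geq3$ is odd and $q\le1/3$, or that $N\ge6$ is even and $q\le2/13$. Then $\rho(p,q)$ is local for projective measurements if and only if $p\le p_N^{\rm pl}$.
2. **For every $N\ge2\cdot10^5$, $p_N^{\rm POVM}=p_N^{\rm pl}$.** For every $N$, $p_N^{\rm POVM}\ge p_N^{\rm pl}\big/\big(1+p_N^{\rm pl}+(\sqrt2-1)^N\big)$.
3. If $q\ge1/2$ and $\rho(p,q)$ is local for projective measurements, then $p\le4(2/\pi)^N\sqrt{q(1-q)}$.
4. $p_3^{\rm proj}\ge0.479$ and $p_4^{\rm proj}\ge0.286$.

We have not optimized the bound on $N$ in the second statement. We do not know whether $p_N^{\rm proj}=p_N^{\rm pl}$ for $N=3$ or $4$.

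The scheme has two ingredients. A party can make room for its marginals by blurring its planar strategy, which costs too much coherence. If this happens only in rare rounds, the loss can be repaid *exactly* in the other rounds, by rotating all the settings through suitably correlated random angles.

## 2 Description of the scheme

We write $\langle g\rangle$ for the mean of a function on the circle, and call $f$ *antiperiodic* if $f(\theta+\pi)=-f(\theta)$.

**The planar model.** Let $\beta_1,\dots,\beta_N$ be uniformly random angles subject to $\sum_j\beta_j=0\bmod 2\pi$, as in simulation protocols for GHZ correlations [12]. Any $N-1$ of them are independent. For each $p\le p_N^{\rm pl}$ there are random antiperiodic functions $f_1,\dots,f_N$, with values in $[-1,1]$ and independent of the $\beta_j$, such that

$$\mathbb E\prod_jf_j(\phi_j+\beta_j)=p\cos\Phi\qquad\text{for all }\phi_1,\dots,\phi_N. \tag{3}$$

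This follows from a compactness argument, given in Appendix A. Sections 2 and 3 use nothing else about the $f_j$.

**Responses.** Party $j$ outputs $\pm1$ with expectation $o_j(\theta_j)+e_j(\theta_j)$, where $\theta_j=\phi_j+\beta_j$ and $|o_j|+|e_j|\le1$.

- The function $o_j(\theta)=\int f_j(\theta+t)\,d\nu_j(t)$ is a *filter* of $f_j$. The real signed measure $\nu_j$ does not depend on $f_j$. We call $c_j=\int e^{it}d\nu_j(t)$ its *coherence*.
- The function $e_j$ is $\pi$-periodic and may depend on $f_j$.

Both may depend on the party's setting and on further shared randomness, independent of $(f,\beta)$. Conditionally on that randomness,

$$E_T=\mathbb E\prod_{j\in T}\langle e_j\rangle\quad(|T|<N),\qquad E_{\{1,\dots,N\}}=p\,\mathrm{Re}\Big(e^{i\Phi}\prod_jc_j\Big)+\mathbb E\prod_je_j(\theta_j). \tag{4}$$

The first formula holds because $\langle o_j\rangle=0$ and the angles involved are independent. For the second, a product containing both some $o_i$ and some $e_j$ changes sign when $\pi$ is added to $\beta_i$ and $\beta_j$, so it averages to zero. The product of all the $o_j$ is given by (3). Note also that *if one $e_j$ is constant, the last term of (4) equals $\mathbb E\prod_j\langle e_j\rangle$*.

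Any complex coherence with $|c|\le1$ is available with $e=0$, by taking $o=|c|\,f(\cdot+\arg c)$.

**Making room.** For an integer $k\ge1$, put

$$f^{(k)}(\theta)=\tfrac12\big[f(\theta+\tfrac\pi{2k})+f(\theta-\tfrac\pi{2k})\big].$$

This filter has coherence $\cos\frac\pi{2k}$, and

$$\langle|f^{(k)}|\rangle\le1-1/k. \tag{5}$$

Indeed, let $x_i=f(\theta+i\pi/k)$, so that $x_k=-x_0$. The sum $\sum_{i<k}|x_i+x_{i+1}|/2$ is convex on $[-1,1]^k$, and at each vertex at least one term vanishes. It is therefore at most $k-1$, and averaging over $\theta$ gives (5).

Rescaling $1-|f^{(k)}|$, we obtain a $\pi$-periodic function $h^{(k)}$ with $0\le h^{(k)}\le1-|f^{(k)}|$ and $\langle h^{(k)}\rangle=1/k$. In particular, $f^{(1)}=0$ and $h^{(1)}=1$.

For $y\in[\frac1{k+1},\frac1k]$, take the convex combination of $(f^{(k)},h^{(k)})$ and $(f^{(k+1)},h^{(k+1)})$ whose second component $h_y$ has mean $y$. For $y=0$, take $(f,0)$. Call the resulting coherence $\psi(y)$.

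If $k\ge2$, the linear interpolant of $y^2$ on this interval is at most $\frac{(2k+1)^2}{4k(k+1)}y^2\le\frac{25}{24}y^2$. Hence $1-\psi(y)\le\frac{25}{24}\cdot\frac{\pi^2}8y^2\le\frac43y^2$. If $k=1$, then $\psi(y)=\sqrt2(1-y)\ge1-\frac43y^2$, because the difference is a quadratic with negative discriminant. Scaling the filter down, we conclude that

$$\text{any coherence }\;0\le c\le\max\{0,\,1-\tfrac43y^2\}\;\text{ is compatible with any $\pi$-periodic $e$ with }|e|\le h_y. \tag{6}$$

For $y\geq\frac12$ we have $h_y=(2y-1)+2(1-y)h^{(2)}$. So for every $y$,

$$h_y=\max\{0,2y-1\}+h'_y,\qquad h'_y\ge0,\qquad\langle h_y'\rangle=\min\{y,1-y\}\le\tfrac12. \tag{7}$$

**Repaying the coherence.** For $K>1$ and $r\in[0,1]$, define

$$\tau=\frac{1-r}{1+r},\qquad c_K(r)=\max\Big\{0,\frac{1-K\tau}{1+K\tau}\Big\}.$$

We claim that there are a real random variable $\omega$ and complex numbers $u(r,\omega)$ with $|u|\le1$ such that, for all $r_1,\dots,r_N$,

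$$\prod_jr_j=\frac1K\prod_jc_K(r_j)+\Big(1-\frac1K\Big)\,\mathbb E\prod_ju(r_j,\omega). \tag{8}$$

This is an application of Harnack's inequality in the half-plane. Define $\alpha\in[0,1]$ by $1+\alpha(K-1)=\min\{K,1/\tau\}$, and put

$$g_r(\zeta)=\frac{1-\tau(1-\alpha+\alpha\zeta)}{1+\tau(1-\alpha+\alpha\zeta)}.$$

This function is holomorphic and bounded by $1$ on $\mathrm{Re}\,\zeta\ge0$, with $g_r(1)=r$ and $g_r(K)=c_K(r)$. Poisson's formula for $G=\prod_jg_{r_j}$ gives

$$G(1)-\frac1KG(K)=\frac1\pi\int_{\mathbb R}G(i\omega)\Big(\frac1{1+\omega^2}-\frac1{K^2+\omega^2}\Big)d\omega.$$

The weight is positive, does not depend on the $r_j$, and has total mass $1-1/K$. Normalizing it and setting $u(r,\omega)=g_r(i\omega)$ proves (8). The constant $K$ does not depend on the number of parties.

We will use two bounds:

$$c_K(r)\le\max\{0,1-K\tau\},\qquad c_3(r)\le\max\{0,\,1-\tfrac43(1-r^2)\}. \tag{9}$$

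The first is immediate. The second follows from $1-\frac{1-3\tau}{1+3\tau}=\frac{3(1-r^2)}{(1+r)(2-r)}$ and $(1+r)(2-r)\le\frac94$.

**Rounds.** A *$K$-round* is the following strategy.

1. With probability $1/K$ the round is *active*. Party $j$ uses coherence $c_K(r_j)$ and some function $e_j$.
2. Otherwise the parties share $\omega$, and party $j$ uses coherence $u(r_j,\omega)$ and $e_j=0$.

In a *plain round*, party $j$ uses coherence $r_j$ and $e_j=0$. By (4) and (8), every round produces exactly the term $p\,r_1\cdots r_N\cos\Phi$ of (1). It remains to choose the $e_j$ so as to produce the other term.

## 3 Analysis of the scheme

The "only if" part of statement 1 holds by the definition of $p_N^{\rm pl}$. Throughout this section we assume $p\le p_N^{\rm pl}$.

### 3.1 An odd number of parties

With probability $3q$ the parties play a $3$-round, and otherwise a plain round. If the round is active, they share a uniform sign $s$ and use

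$$e_j=s\;\mathrm{sgn}(z_j)\,h_{|z_j|}. \tag{10}$$

This is allowed by (6) and (9), and it happens with probability $q$.

By (4), a proper subset $T$ has correlator $q\,\mathbb E[s^{|T|}]\prod_{j\in T}z_j$, as required. The product of all $N$ functions $e_j$ changes sign with $s$, so it contributes nothing. We have thus reproduced (1) whenever $q\le1/3$.

### 3.2 An even number of parties

For even $N$, the rounds (10) still give the right correlators for proper subsets. The product of all the $e_j$, however, now depends on $\Phi$. Put $m_j=\min\{|z_j|,1-|z_j|\}$ and $\varsigma=\prod_j\mathrm{sgn}(z_j)$. Expand the product using (7). Every term with a constant factor is a product of means, so the contribution to the full correlator is

$$q\prod_jz_j+q\varsigma\Big(\mathbb E\prod_jh'_{|z_j|}(\theta_j)-\prod_jm_j\Big). \tag{11}$$

We remove the two unwanted terms with two further kinds of round. Both use shared signs $s_1,\dots,s_N$, uniform subject to a prescribed product, so neither affects the correlators of proper subsets.

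*The first term.* With probability $3q$, play a $3$-round with $\prod_js_j=-1$ and $e_j=s_j\,\mathrm{sgn}(z_j)\,h'_{|z_j|}$. This cancels the expectation in (11).

*The second term.* For $0<L<\frac12$, let $K(L)=16/(3L^2)$ and $y_j=\min\{m_j/L,1\}$. Since $\tau_j\ge z_j^2/4\ge m_j^2/4$, the first bound in (9) gives

$$c_{K(L)}(r_j)\le\max\{0,\,1-\tfrac43y_j^2\}.$$

Play a $K(L)$-round with probability density $qNL^{N-1}K(L)$. If it is active, choose a party $i$ uniformly at random, take $\prod_js_j=1$, and set

$$e_i=s_i\,\mathrm{sgn}(z_i)\,[\,m_i>L\,],\qquad e_j=s_j\,\mathrm{sgn}(z_j)\,h_{y_j}\quad(j\ne i).$$

This is allowed by (6), because $m_i>L$ implies $h_{y_i}=1$. Since $e_i$ is constant, these rounds contribute

$$q\varsigma\int_0^{1/2}\sum_i[\,m_i>L\,]\prod_{j\ne i}\min\{m_j,L\}\,dL=q\varsigma\int_0^{1/2}\frac d{dL}\prod_j\min\{m_j,L\}\,dL=q\varsigma\prod_jm_j.$$

This cancels the last term of (11).

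For $N\ge6$, the total probability used is

$$q\Big(6+\frac{16}3\cdot\frac N{N-2}\,2^{2-N}\Big)\le\frac{13}2\,q.$$

If $q\le2/13$, we fill the remainder with plain rounds and obtain (1).

By (2), $p_5^{\rm pl}<0.21<1/3$, and $p_N^{\rm pl}<0.134<2/13$ for $N\ge6$. We may therefore take $q=p=p_N^{\rm pl}$ for all $N\geq5$. This completes the proof of statement 1.

### 3.3 General measurements

After refining the outcomes, a qubit POVM has effects $w_a(\mathbb 1+\vec n_a\cdot\vec\sigma)$ with $|\vec n_a|=1$, $\sum_aw_a=1$ and $\sum_aw_a\vec n_a=0$. Write $w_a\vec n_a=(X_a,Y_a,Z_a)$ and $U_a=X_a+iY_a$. Suppressing the outcome labels, the distribution given by $\rho(p,q)$ is

$$(1-q)\prod_jw_j+\frac q2\Big(\prod_j(w_j+Z_j)+\prod_j(w_j-Z_j)\Big)+p\,\mathrm{Re}\prod_jU_j. \tag{12}$$

A party now outputs $a$ with probability $o_a(\beta)+e_a(\beta)$. We call $\lambda\in\mathbb C$ *attainable* if there are filters $o_a$ with coherences $\lambda U_a$ such that, for every antiperiodic $f$ with $|f|\le1$, one can find $\pi$-periodic functions $e_a$ with

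$$\sum_ao_a=0,\qquad e_a\ge|o_a|,\qquad\sum_ae_a=1,\qquad\langle e_a\rangle=w_a.$$

We call $\lambda$ *flat* if one can take $e_a=w_a$. Both properties survive multiplication of $\lambda$ by a complex number of modulus at most $1$. If all parties use attainable values $\lambda_j$ and at least one is flat, the argument for (4) shows that their distribution is

$$\prod_jw_j+p\,\mathrm{Re}\prod_j\lambda_jU_j. \tag{13}$$

Let $\kappa=1/160000$. In Appendices B and C we show that each POVM has a number $\epsilon\in[0,1]$ with three properties:

- (a) $1+2\kappa\epsilon$ is attainable.
- (b) $1-\epsilon/2$ is flat.
- (c) For $0\le\gamma\le1-\epsilon$, replacing $U_a$ by $\gamma U_a$ gives a POVM that can be simulated by projective measurements and classical processing.

We first arrange that some party is always flat. Let $\xi_1,\dots,\xi_N\in\{2\kappa,-1\}$ be independent with mean $\kappa$. Then

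$$\mathbb E\prod_j(1+\xi_j\epsilon_j)=\prod_j(1+\kappa\epsilon_j). \tag{14}$$

Let $M$ be the probability of the vector $(2\kappa,\dots,2\kappa)$, and remove this mass. For each $i$, add mass $(2+4\kappa)M/N$ to the vector whose $i$th entry is changed to $-\frac12$. Then subtract mass $(1+4\kappa)M/N$ from the vector whose $i$th entry is changed to $-1$.

Every affine function $\ell$ satisfies $\ell(2\kappa)=(2+4\kappa)\ell(-\frac12)-(1+4\kappa)\ell(-1)$, so the total mass and (14) are preserved. Each vector we subtract from had mass $M\kappa/(1+\kappa)$, so all masses remain nonnegative when $N\ge2\cdot10^5$. Under the new law some $\xi_j$ is always negative.

Now apply (8) with $r_j=1/(1+\kappa\epsilon_j)$ and $K=6/\kappa$. Here $\tau_j\ge\kappa\epsilon_j/3$, so (9) gives $\gamma_j:=c_K(r_j)/r_j\le1-\epsilon_j$. The model has two branches.

1. With probability $1/K$, the parties replace $U_j$ by $\gamma_jU_j$ and simulate the resulting POVMs on $\rho(p,Kp)$. This is possible by (c) and statement 1, since $Kp\le2/13$ by (2).
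2. Otherwise they share independent $\omega$ and $\xi$, and use $\lambda_j=u(r_j,\omega)(1+\xi_j\epsilon_j)$. By (a) and (b), all these values are attainable and one is flat.

By (12) and (13), the terms without $U$ add up to those of $\rho(p,p)$. By (14) and (8), the coefficient of $\prod_jU_j$ is

$$\frac p{\prod_jr_j}\Big[\frac1K\prod_jc_K(r_j)+\Big(1-\frac1K\Big)\mathbb E\prod_ju(r_j,\omega)\Big]=p.$$

This proves the first part of statement 2. The second part is proved in Section 5.4.

## 4 Is the restriction on the noise necessary?

Some restriction on $q$ is needed, since $\rho(p,1)$ is nonlocal for every $p>0$ [13]. A variant of Żukowski's argument [5] shows that the change happens much earlier.

Suppose that $\rho(p,q)$ is local. Let $A_j(\phi)\in[-1,1]$ be the response of party $j$ on a circle of fixed latitude. Strictly speaking, we use step functions on finer and finer polygons, as in Appendix A, and the errors vanish in the limit.

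Among functions with a given mean, the first Fourier coefficient is largest for the one that equals $1$ on an arc and $-1$ elsewhere. Hence

$$|\hat A(1)|\le\frac2\pi\cos\frac{\pi\langle A\rangle}2\le\frac2\pi\big(1-\langle A\rangle^2\big).$$

For parties 1 and 2 at height $z$, equation (1) gives $\mathbb E\langle A_1\rangle\langle A_2\rangle=qz^2$. One of them, say the first, thus has $\mathbb E\langle A_1\rangle^2\ge qz^2$. Keep that party at height $z$ and put all the others on the equator. Then, with $r^2=1-z^2$,

$$\frac{pr}2=\mathbb E\prod_j\hat A_j(1)\le\Big(\frac2\pi\Big)^N(1-q+qr^2).$$

For $q\ge1/2$, the infimum of $(1-q+qr^2)/r$ over $0<r\leq 1$ is $2\sqrt{q(1-q)}$. This proves statement 3.

Comparing with (15) below, we see that for $N\ge5$ and $q\ge0.55$ this inequality beats every planar one. For odd $N\ge5$, planar measurements therefore cease to be optimal somewhere between $q=1/3$ and $q=0.55$.

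## 5 Applications

### 5.1 Five or more qubits

For $N\geq5$, statement 1 makes every lower bound for the planar problem valid for all projective measurements. In particular, the polygon computations of [7] now bound $p_N^{\rm proj}$ from both sides.

An explicit planar model can be obtained by mixing harmonics, a device used in [2, 12]. Let $\mathrm{sq}(\theta)=\mathrm{sgn}\cos\theta$, and let $\chi(k)=(-1)^{(k-1)/2}$ for odd $k$. If all parties use $f_j(\theta)=\mathrm{sq}(d\theta)$ with $d$ odd, the left side of (3) is

$$2(2/\pi)^N\sum_{k\text{ odd}}\chi(k)^Nk^{-N}\cos(kd\Phi).$$

Let $\mu$ be the Möbius function, and put $S_N=\sum_{d\text{ odd}}|\mu(d)|d^{-N}$. Choose $d$ with probability $|\mu(d)|d^{-N}/S_N$, and multiply $f_1$ by $\mu(d)\chi(d)^N$. By Möbius inversion only the first harmonic survives, so

$$p_N^{\rm pl}\ge2(2/\pi)^N/S_N. \tag{15}$$

Together with (2) and statement 1, this gives $p_N^{\rm proj}=2(2/\pi)^N\big(1-O(3^{-N})\big)$. Table 1 lists the resulting values.

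| $N$ | simple mixing | lower bound on $p_N^{\rm proj}$ (this work) | upper bound |
|---|---|---|---|
| 3 | 0.329 | 0.479 | 0.4915 [7] |
| 4 | 0.244 | 0.286 | 0.3250 [7] |
| 5 | 0.172 | 0.20819 | 0.20873 [7] |
| 6 | 0.117 | 0.13294 | 0.13315 [5] |
| 7 | 0.078 | 0.08472 | 0.08476 [5] |
| 8 | 0.051 | 0.05395 | 0.05396 [5] |

*Table 1. Bounds on the projective threshold. The second column is the bound $p/(1+p)$ from the introduction, with $p$ taken from (15).*

### 5.2 Three qubits

For $N=3$ the planar threshold exceeds $1/3$, so Section 3.1 does not reach it. We work directly with the model behind (15), for which $S_3<1.0503$ and the visibility exceeds $0.4913$.

The filter $\frac12[f(\theta+t)+f(\theta-t)]$ has coherence $\cos t$. For $f=\mathrm{sq}(d\,\cdot)$ it vanishes on a fraction $v_d(t)=\frac2\pi\,\mathrm{dist}(dt,\pi\mathbb Z)$ of the circle. Put $\gamma=0.9916$ and $b=1.0725$. We claim that for each $z\in[0,1]$ there is a random $t\in[0,\pi/2]$ with

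$$\mathbb E\,v_1(t)\ge\tfrac2\pi bz,\qquad\mathbb E\,v_3(t)\ge z,\qquad\mathbb E\cos t\ge\gamma\sqrt{1-z^2}. \tag{16}$$

For $z\le0.656$, take $t=bz$. The first two conditions hold because $(3b+\pi/2)\cdot0.656<\pi$. For the third, use $\cos^2x\ge1-x^2+\frac13x^4-\frac2{45}x^6$. With $y=z^2$, it gives

$$\cos^2(bz)-\gamma^2(1-y)\ge P(y):=0.0167-0.167y+0.441y^2-0.068y^3.$$

The cubic $P$ is convex on $[0,1]$, with $P(0.2)=0.000396$ and $P'(0.2)=0.00124$. Its tangent at $0.2$ is positive on $[0,1]$, and hence so is $P$. At $z=0.656$ we have $\cos t>0.7625$.

For $z=1$, take $t=\pi/6$ with probability $0.475$ and $t=\pi/2$ otherwise. The first two conditions hold, and $\mathbb E\cos t>0.411$.

For $0.656<z<1$, mix these two endpoint choices linearly. The first two conditions are preserved, and $\mathbb E\cos t\ge1.432-1.022z$. This exceeds $\sqrt{1-z^2}$, because $1+1.022^2<1.432^2$. Thus (16) holds.

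Each party averages the filter over the $t$ belonging to $|z_j|$, and scales it down to coherence $\gamma r_j$. By (16), there is room for a function $e_j$ whose mean is $s\,\frac2\pi bz_j$ if $d=1$, is $sz_j$ if $d=3$, and is $0$ otherwise. Here $s$ is a shared uniform sign. By (4), we obtain (1) with

$$p>0.4913\,\gamma^3>0.479,\qquad q=\frac{(2b/\pi)^2+1/27}{S_3}>0.479.$$

Shrinking the $o_j$ and the $e_j$ lowers $p$ and $q$ independently. Hence $p_3^{\rm proj}\ge0.479$.

### 5.3 Four qubits

Here we modify $h_y$ for $y\le\frac12$. We mix $(f,0)$ and $(f^{(2)},h^{(2)})$ with weights $1-2y$ and $2y$, which gives coherence $1-(2-\sqrt2)y$. For every $y$ we then have $h_y=y+x(y)\,(h^{(2)}-\frac12)$, with $0\le x(y)\le1$.

Let $\gamma^2=0.949$, and replace $r_j$ by $\gamma r_j$ in all rounds. Since

$$\tfrac43(1-\gamma^2r^2)\ge\tfrac83\gamma\sqrt{1-\gamma^2}\,|z|\ge(2-\sqrt2)|z|,$$

the bounds (6) and (9) show that the $3$-round (10) is still allowed. Play it with probability $3q$. Its contribution to the full correlator contains the unwanted term $q\varsigma\,\mathbb E\prod_jx(|z_j|)(h^{(2)}_j-\frac12)$.

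To cancel this term, with probability $q/16$ use $o_j=0$ and

$$e_j=2s_j\,\mathrm{sgn}(z_j)\,x(|z_j|)\,\big(h_j^{(2)}-\tfrac12\big),\qquad\prod_js_j=-1.$$

The remaining rounds are plain. This reproduces (1) for any $p\le(1-q/16)\gamma^4p_4^{\rm pl}$. By (15), $p_4^{\rm pl}>0.3238$, so we may take $p=q=0.286$. This completes the proof of statement 4.

### 5.4 General measurements for any number of parties

Let $\eta=\sqrt2-1$ and $\alpha_a^\pm=\max\{|X_a\pm Y_a|,\,(1-\eta)w_a\}$. Then $\alpha_a^++\alpha_a^-\le2w_a$. A quarter turn of the equatorial axes exchanges $\sum_a\alpha_a^+$ and $\sum_a\alpha_a^-$. By continuity, we can choose the axes so that these sums are equal, and hence at most $1$. Rotating the axes amounts to shifting $f$.

There are therefore numbers $B_a\in[\alpha_a^+-w_a,\;w_a-\alpha_a^-]$ with $\sum_aB_a=0$, and they satisfy $|B_a|\le\eta w_a$. Put $g(\beta)=f(\beta)f(\beta+\frac\pi2)$, which is $\pi$-periodic with mean zero. Then

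$$w_a+X_af(\beta)+Y_af(\beta+\tfrac\pi2)+B_ag(\beta)$$

is a probability distribution over $a$. Indeed, it is multilinear in the two values of $f$ and nonnegative when both are $\pm1$.

If all parties respond in this way, their distribution is

$$\prod_jw_j+p_N^{\rm pl}\,\mathrm{Re}\prod_jU_j+\mathbb E\prod_jB_jg_j.$$

The responses $w_a\pm B_ag/\eta$, with the minus sign for the first party only, give $\prod_jw_j-\eta^{-N}\,\mathbb E\prod_jB_jg_j$. Mix these two strategies and the separable state $\rho(0,1)$ in the ratio $1:\eta^N:p_N^{\rm pl}$. The unwanted terms cancel, which proves the second part of statement 2. For three qubits it gives $p_3^{\rm POVM}>0.314$.

## Appendix A: existence of the planar model

Let $p\le p_N^{\rm pl}$. For each $n$, write the $n$-setting tensor as a mixture of deterministic strategies, and extend these to antiperiodic step functions. Then $\mathbb E\prod_jf_j(\phi_j)$ differs from $p\cos\Phi$ by at most $N\pi/n$.

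The antiperiodic functions in the unit ball of $L^\infty$ form a compact metrizable space in the weak* topology, on which the Fourier coefficients are continuous. So a subsequence of the laws of $(f_1,\dots,f_N)$ converges. In the limit, $\mathbb E\prod_j\hat f_j(k)$ equals $p/2$ for $k=\pm1$ and vanishes otherwise.

The left side of (3) is the continuous function $\mathbb E(f_1*\dots*f_N)(\Phi)$, which has exactly these Fourier coefficients. This proves (3). Jointly measurable representatives of the $f_j$ are given by upper limits of local averages. Null sets play no role, because each $\beta_j$ is uniform.

## Appendix B: spare coherence of a POVM

The purpose of this appendix is to choose equatorial axes such that $1+\delta/200$ is attainable, where $\delta=1-\sum_a|X_a|$. Property (a) then holds with $\epsilon=\min\{1,400\delta\}$. We may assume that some $U_a$ is nonzero.

It suffices to find filters with $\sum_ao_a=0$, $\sum_a|o_a|\le1$ and $\langle|o_a|\rangle\le w_a$. To obtain $e_a$, add to $|o_a|$ a share of $1-\sum_b|o_b|$ proportional to $w_a-\langle|o_a|\rangle$.

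As in Section 5.4, choose the axes so that $\sum_a|X_a+Y_a|=\sum_a|X_a-Y_a|$. Split the outcomes into a set $I$ on which $|X_a|\ge|Y_a|$ and a set $J$ on which $|Y_a|\ge|X_a|$. Put

$$W_I=\sum_I|X_a|,\qquad W_J=\sum_J|Y_a|,\qquad\iota_a=w_a-\max\{|X_a|,|Y_a|\},\qquad\iota=\sum_a\iota_a.$$

After a quarter turn if necessary, $W_J\le W_I$. Note that $W_I+W_J+\iota=1$ and $\delta\le W_J+\iota$. Our choice of axes means that

$$D:=\sum_I\mathrm{sgn}(X_a)Y_a=-\sum_J\mathrm{sgn}(Y_a)X_a.$$

On $J$ we have $X_a^2\le2w_a\iota_a$. By the Cauchy–Schwarz inequality,

$$|D|\le\sqrt{2\iota(W_J+\iota)}\le\tfrac18(W_J+\iota)+4\iota. \tag{17}$$

Let $\lambda_2=1/30$ and $\lambda_1=\lambda_2W_J/W_I$. Writing $x_i=f(\theta+i\pi/4)$, define

$$F_1=(1-\lambda_1)x_0+\lambda_1\frac{x_1+x_{-1}}{\sqrt2},\qquad F_2=(1-\lambda_2)x_2+\lambda_2\frac{x_1-x_{-1}}{\sqrt2},\qquad O_a=X_aF_1+Y_aF_2.$$

The filters $O_a$ sum to zero and have coherences $U_a$. On every odd harmonic, the multiplier of $F_1$ is real, that of $F_2$ is imaginary, and both have modulus at most $1$. By Parseval's identity,

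$$\langle|O_a|\rangle\le w_a\langle f^2\rangle^{1/2}. \tag{18}$$

We next bound $\sum_a|O_a|$. By convexity we may take all $x_i=\pm1$, so that one of $x_1\pm x_{-1}$ vanishes. By convexity again, it is enough to consider $(F_1,F_2)=(1+\alpha_1,\pm(1+\alpha_2))$, where $(\alpha_1,\alpha_2)$ is one of

$$\big((\sqrt2-1)\lambda_1,\,-\lambda_2\big),\qquad\big(-\lambda_1,\,(\sqrt2-1)\lambda_2\big).$$

In both cases $|\alpha_i|\le\lambda_2$ and $\alpha_1W_I+\alpha_2W_J=-(2-\sqrt2)\lambda_2W_J$.

For $a\in I$, we have $|O_a|=(1+\alpha_1)|X_a|\pm(1+\alpha_2)\,\mathrm{sgn}(X_a)Y_a$ unless the right side is negative. That can happen only if $|Y_a|\ge\frac34|X_a|$, and then $\iota_a\ge|X_a|/4$. The error in that case is at most $4\lambda_2|X_a|\le16\lambda_2\iota_a$. The same holds on $J$ with the two coordinates exchanged. Summing and using (17),

$$\sum_a|O_a|\le1-\iota-(2-\sqrt2)\lambda_2W_J+2\lambda_2|D|+16\lambda_2\iota\le1-\frac{W_J+\iota}{100}\le1-\frac\delta{100}. \tag{19}$$

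If $\delta=0$, take $o_a=O_a$. Otherwise let $k=\lfloor50/\delta\rfloor$, and let $o_a$ be $(1+\delta/100)\,O_a$ applied to $f^{(k)}$ in place of $f$. Then (19) gives $\sum_a|o_a|\le1$. By (5), $\langle (f^{(k)})^2\rangle^{1/2}\le1-\delta/100$, so (18) gives $\langle|o_a|\rangle\le w_a$. The value attained is $(1+\delta/100)\cos\frac\pi{2k}\ge1+\delta/200$.

## Appendix C: simulating a dephased POVM

Here we prove (b) and (c), with the axes and the number $\delta$ of Appendix B. Let $V_a=(\gamma X_a,\gamma Y_a,Z_a)$. Suppose that there are vectors $g_{ab}=-g_{ba}\in\mathbb R^3$ with

$$\sum_bg_{ab}=V_a,\qquad\sum_b|g_{ab}|\le w_a. \tag{20}$$

Then the dephased POVM has the usual simulation by projective measurements [14]. For each pair $\{a,b\}$, with probability $2|g_{ab}|$, measure along $g_{ab}$ and output $a$ or $b$. With probability $w_a-\sum_b|g_{ab}|$, simply output $a$. Moreover $\gamma$ is flat: take $o_a=\sum_b|g'_{ab}|\,f(\cdot+\arg g'_{ab})$, where $g'_{ab}\in\mathbb C$ is the equatorial part of $g_{ab}$.

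If $\epsilon=1$, property (c) concerns only a diagonal POVM and is immediate. For (b), take $g'_{ab}=\frac12(w_bU_a-w_aU_b)$, in the spirit of Barrett's model [15].

If $\epsilon<1$, we prove (20) for $\gamma=1-200\delta=1-\epsilon/2$. This suffices, since further dephasing is a mixture of unitaries and preserves simulability.

Split the outcomes into classes $A_+=\{X_a\ge0\}$ and $A_-=\{X_a<0\}$. Call $a$ *near* if $|X_a|\ge w_a/2$, and *far* otherwise. The far outcomes have total weight at most $2\delta$. The near outcomes of each class have weight $W_\pm\ge(1-\delta)/2-2\delta\ge1/3$.

Put $\pi_a=w_a/W_\pm$ for near $a\in A_\pm$, and $\pi_a=0$ for far $a$. With $\bar V=\sum_{A_+}V_a=-\sum_{A_-}V_b$, define

$$g_{ab}=\pi_bV_a-\pi_aV_b-\pi_a\pi_b\bar V\qquad(a\in A_+,\ b\in A_-),$$

and set $g_{ab}=0$ within each class. The first condition of (20) holds by direct summation. The construction is symmetric in the two classes, so we check the second for $a\in A_+$.

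If $a$ is far, then $\sum_b|g_{ab}|=|V_a|\le w_a$. If $a$ is near, the far outcomes $b$ contribute at most $2\delta\pi_a$. For near $b$, write

$$g_{ab}=\pi_b(V_a-\pi_aR_b),\qquad R_b=V_b/\pi_b+\bar V.$$

Under the law $\pi$ on $A_-$, the mean of $R_b$ is minus the sum of the far $V_b$ in $A_-$, so its norm is at most $2\delta$. Dephasing is a contraction, so the variance of $R_b$ is at most $\sum_{A_-}w_b\,|\vec n_b+(1,0,0)|^2\le2\delta$. Hence

$$\sum_b|g_{ab}|\le4\delta\pi_a+\sqrt{|V_a|^2+2\delta\pi_a^2}.$$

Finally, $\pi_a\le3w_a$ and $|V_a|^2=w_a^2-(1-\gamma^2)|U_a|^2\le w_a^2(1-50\delta)$. The right side is therefore at most $w_a\big(12\delta+\sqrt{1-32\delta}\big)\le w_a$, as required.
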